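# Dense but Easy: The Complexity of Training Data for Gröbner Basis Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data for Transformer-based Gröbner basis computation are produced backward, by applying random row operations to a known basis. Kambe, Maeda and Vaccon showed, under a heuristic, that the possible outputs are Zariski dense. We prove that the samples actually produced are nevertheless exponentially easier than generic inputs.

First, for non-atomic or sufficiently spread coefficients, linear algebra recovers the basis in time polynomial in the number of terms of the sample. The triangular generator used in experiments can be inverted in polynomial time over every field. Second, in characteristic zero, any sequence of row operations leading to a generic overdetermined system of fixed degree, with $O(n)$ equations in $n$ variables, involves $2^{\Omega(n)}$ distinct monomials. The same bound holds for Buchberger-type algorithms under every strategy. Both results are unconditional. Third, for $n+1$ quadrics, any efficient algebraic generator that is error-free and dense would give small approximate circuits for the permanent.

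## 1. Introduction

A machine learning model can be trained on a mathematical problem only if many solved instances are available. When solving is expensive, one usually starts from an answer and builds a question for it, as Lample and Charton did for symbolic integration [LC19]. The value of the trained model then depends on whether these questions resemble the ones we wish to solve.

Kera, Ishihara, Kambe, Vaccon and Yokoyama [KIKVY24] brought this method to Gröbner bases. They multiply a random basis $G$ by random unimodular matrices, and train a Transformer to recover $G$ from the resulting system $F$. Malhou, Perret and Lauter [MPL25] scaled the approach to 13 variables, where their model solves many samples on which standard solvers time out.

The theoretical support cited in [MPL25] is the work of Kambe, Maeda and Vaccon [KMV25], who allow arbitrary products of elementary matrices. Over Hilbertian fields, with enough equations and under an irreducibility heuristic, they show that the possible outputs are Zariski dense among the systems generating $\langle G\rangle$. They interpret this as saying that a trained model can in principle generalize to generic inputs.

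Density describes which outputs are possible. It does not say which are likely, or what it costs to reach the others. In this paper we answer both questions. A random output almost surely displays every monomial used in its construction, and this suffices to undo the construction in polynomial time. A generic system with the same Gröbner basis can be reached only through exponentially many monomials, nearly all of which must cancel. We also give evidence that other error-free algebraic generators cannot close this gap.

Several earlier ideas enter the paper.

- Yehuda, Gabel and Schuster [YGS20] showed that efficient generators of labelled instances of an NP-hard problem sample a subproblem in $\mathrm{NP}\cap\mathrm{coNP}$. Their argument gives no efficient solver.
- Our solver adapts a closure computation known from polynomial calculus [CEI96], border bases [KK06] and the last fall degree [HKY15]. The new point is that the support of the input is a large enough set of monomials.
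- Cost estimates for generic overdetermined systems usually assume semi-regularity [BFS04], that is, Fröberg's conjecture; see [BDL26] for recent progress. They count all monomials up to some degree, so they leave open whether a well-chosen sparse computation is much shorter.
- For Boolean systems, degree bounds give size bounds by restricting variables [CEI96, IPS99]. We also use a restriction. Without Boolean equations it does not remove high powers, and we handle these by filtering by the number of variables in a monomial.

Further borrowed techniques are credited where they are used.

## 2. Problems and main results

### 2.1. A problem concerning the cost of datasets

Let $R=K[x_1,\dots,x_n]$, let $G$ be a reduced Gröbner basis for a monomial order $\prec$, and put $I=\langle G\rangle$. Fix $m\ge |G|$. The inputs of degree at most $D$ with answer $G$ form the set
$$\mathcal F_{\le D}=\{F\in (R_{\le D})^m \mid \langle F\rangle=I\}.$$
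The basis is in *shape position* if
$$G=(x_1-h_1(x_n),\ \dots,\ x_{n-1}-h_{n-1}(x_n),\ g_n(x_n)),\qquad \deg h_i<\delta:=\deg g_n .$$

A *run* is a finite sequence of $m$-tuples starting at $(G,0,\dots,0)$. Each step exchanges two entries, multiplies an entry by a non-zero constant, or is an *addition*
$$f_i\leftarrow f_i+c\,x^\alpha f_j\qquad (i\ne j,\ c\in K).$$
The last tuple is the *output*. The *footprint* is the set of all monomials occurring in any tuple of the run. Its size is a lower bound for the cost of carrying out the run on expanded polynomials.

Polynomial multipliers can be applied one term at a time, so the outputs of runs are exactly the outputs of the algorithm of [KMV25]. The generator of [KIKVY24] is the special case
$$F=U_1S\begin{pmatrix}U_2G\\0\end{pmatrix},\tag{2.1}$$
where $U_1,U_2$ are upper unitriangular and $S$ is a permutation matrix.

**Problem 2.1.**

1. Is it hard to compute $G$ from the output of a random run?
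2. Do runs of polynomial cost reach a dense subset of $\mathcal F_{\le D}$?
3. Does some other efficient, error-free algebraic generator reach such a subset?

### 2.2. Main results

For a finite set $M$ of monomials, write $K^M$ for its linear span. If $M\supset\operatorname{supp}F$, let $V_M(F)$ be the smallest subspace $V\subset K^M$ that contains the entries of $F$ and satisfies
$$v\in V,\quad x^\alpha v\in K^M\quad\Longrightarrow\quad x^\alpha v\in V.\tag{2.2}$$

**Algorithm 1.** *Input:* a system $F$ and a finite set of monomials $M\supset\operatorname{supp}F$.

1. Let $V$ be the linear span of the entries of $F$.
2. For each monomial $x^\alpha$ that is a quotient of two elements of $M$, replace $V$ by $V+(x^\alpha V\cap K^M)$. Repeat until a whole round leaves $V$ unchanged.
3. Compute the reduced echelon basis of $V$ for $\prec$. Return the elements whose leading monomials are minimal under divisibility.

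**Theorem 2.2.** *Let $K$ be any field, and let $F$ be the output of a run starting from any reduced Gröbner basis $G$.*

*(a) Algorithm 1 uses $O(m|M|^2+|M|^6)$ field operations. It returns $G$ whenever $M$ contains the footprint.*

*(b) Let the run be random, with at most $s$ additions and at most $L$ terms in each polynomial. Assume that each coefficient $c$, conditionally on the earlier steps and on $(i,j,\alpha)$, takes no value with probability greater than $\rho$. Then Algorithm 1 with $M=\operatorname{supp}F$ returns $G$ with probability at least $1-sL\rho$. If $\rho=0$, the probability is $1$, without any bound on $s$ or $L$.*

*(c) Let $F$ be given by (2.1), with $G$ in shape position and $\delta\le d$. Assume that each entry above the diagonal of $U_1,U_2$ is a sum of at most $\tau$ terms, with monomials in a known finite set $\Theta$. Then $G$ can always be computed in a number of field operations polynomial in $m,d,|\Theta|$. If these monomials are drawn uniformly and independently of all other choices, then a number polynomial in $m,d,\tau,1/\eta$ suffices with probability at least $1-\eta$, whatever the size of $\Theta$.*

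In (b), random integer coefficients with $\log_2(sL/\eta)$ bits already give failure probability at most $\eta$. The next theorem shows that generic systems behave in the opposite way.

**Theorem 2.3.** *Fix an integer $D\ge2$ and a real number $1<\beta<D$. There is $\varepsilon>0$ with the following property. Let $\operatorname{char}K=0$ and $m\ge n$, put*
$$k=\Big\lfloor \varepsilon\,(n^\beta/m)^{1/(\beta-1)}\Big\rfloor,$$
*and assume $k\ge D$. Then there is a non-empty Zariski open set $\mathcal U\subset (R_D)^m$ such that, for every $F\in(R_{\le D})^m$ whose degree-$D$ part lies in $\mathcal U$ and every $M\supset\operatorname{supp}F$,*
$$V_M(F)\cap K[x_n]\neq0\quad\Longrightarrow\quad |M|\ge 2^k .$$

For $m=O(n)$ the bound is $2^{\Omega(n)}$. For $m\le n^{D-\gamma}$ with $\gamma>0$ fixed, the choice $\beta=D-\gamma/2$ gives $2^{n^{\Omega(1)}}$.

To apply the theorem to a fixed basis, we assume that
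$$R_{\le D-1}\to R/I\ \text{ is surjective.}\tag{2.3}$$
This holds for every shape position basis with $\delta\le D$. It holds for a generic one if $\delta\le\binom{n+D-1}{n}$, since that many general points impose independent conditions on $R_{\le D-1}$.

**Corollary 2.4.** *In Theorem 2.3, let $m>n$, and let $G$ be in shape position and satisfy (2.3). Then the elements of $\mathcal F_{\le D}$ reached by runs with fewer than $2^k$ monomials in their footprint form a nowhere dense subset of $\mathcal F_{\le D}$.*

*Proof.* Let $M$ be the footprint of such a run, with output $F$. By Lemma 3.1, $g_n\in V_M(F)$, so the degree-$D$ part of $F$ lies outside $\mathcal U$. By Proposition 4.6, this confines $F$ to a proper closed subset of a vector space in which $\mathcal F_{\le D}$ is dense. ∎

For the third question, let $K=\mathbb C$. A *rational generator of size $T$* is a rational map
$$\phi=(\Phi_1,\dots,\Phi_N)/h$$
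from an affine space of parameters to $(I_{\le D})^m\cong\mathbb C^N$. We require that there are at most $T$ parameters, and that $h,\Phi_1,\dots,\Phi_N$ have degree at most $T$ and are computed by an arithmetic circuit of size at most $T$. The generator draws parameters $\theta$, discards them if $h(\theta)=0$, and otherwise outputs $\phi(\theta)$. It is *error-free* if every output generates $I$. It need not use row operations, and it need not expand any intermediate polynomial.

**Theorem 2.5.** *Let $n=2\nu$, $G=(x_1,\dots,x_n)$, $m=n+1$ and $D=2$. Suppose that an error-free rational generator of size $T$ has Zariski dense image in $\mathcal F_{\le2}$. Then the $\nu\times\nu$ permanent is a limit of polynomials computed by circuits of size $T^{O(1)}$.*

By [Val79], generators of polynomial size would therefore give $\mathrm{VNP}\subset\overline{\mathrm{VP}}$, which is conjectured to be false; see [Bür04].

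Sections 3, 4 and 5 prove Theorems 2.2, 2.3 and 2.5, respectively.

**Remark 2.6 (Learning).** Take $n$ large and $m=O(n)$ in Corollary 2.4, with non-atomic coefficients. Algorithm 1 with $M=\operatorname{supp}F$ is then a polynomial-time predictor that is almost surely correct on the training distribution and wrong on a generic input with the same answer. Thus even perfect test accuracy does not imply generalization to generic inputs. This is consistent with the density statement of [KMV25], which places no limit on cost. We do not claim that trained Transformers implement Algorithm 1, and we have not measured its practical speed.

**Remark 2.7 (Solvers).** Buchberger's algorithm, F4, F5, XL and the border basis algorithm form only monomial multiples and linear combinations of earlier polynomials. If $M$ is the set of monomials they encounter, every polynomial they form lies in $V_M(F)$. Theorem 2.3 therefore bounds their cost in the given coordinates under every strategy, including the learned strategies and oracles of [PSH20, KPIZP25]. Remark 4.7 treats other monomial orders.

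**Remark 2.8 (Scope).** The exponent $D$ in the range $m\le n^{D-\gamma}$ is optimal. Indeed, if $G=(x_1,\dots,x_n)$ and $m\ge\binom{n+D}{D}$, a generic $F$ spans $I_{\le D}$ and is reached without leaving degree $D$. Corollary 2.4 bounds the size of the intermediate systems, not the number of steps. We do not know whether Theorem 2.3 holds in small characteristic.

## Notation and convention

- $R_D$ is the space of forms of degree $D$. We write $R_{\le D}$ for the polynomials of degree at most $D$, and $I_{\le D}=I\cap R_{\le D}$.
- $\operatorname{supp}F$ is the set of monomials occurring in some entry of $F$.
- The *width* of a monomial is the number of distinct variables dividing it.
- For a set $Y$ of variables, $A_Y=K[Y]/\langle y^2\mid y\in Y\rangle$. We write $A_n$ when $Y=\{x_1,\dots,x_n\}$.
- $\kappa(n,m)=(n^\beta/m)^{1/(\beta-1)}$. Note that $\kappa(n,m)\le n$ when $m\ge n$.

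## 3. Algorithm for solving a training dataset

### 3.1. Reversing a run

**Lemma 3.1.** *If $M$ contains the footprint of a run with output $F$, then $G\subset V_M(F)\subset I$.*

*Proof.* The space $I\cap K^M$ satisfies (2.2), which gives the second inclusion.

For the first, we show by descending induction that every tuple of the run has its entries in $V_M(F)$. Only additions $f_i'=f_i+cx^\alpha f_j$ with $c\ne0$ need attention. Assume $f_i',f_j\in V_M(F)$. Since $x^\alpha f_j=(f_i'-f_i)/c$ lies in $K^M$, it lies in $V_M(F)$ by (2.2). Hence so does $f_i$. ∎

*Proof of Theorem 2.2(a).* If $v\ne0$ and $v,x^\alpha v\in K^M$, then $x^\alpha$ is a quotient of two elements of $M$. So step 2 ends with $V=V_M(F)$. It has at most $|M|+1$ rounds, each with at most $|M|^2$ updates of cost $O(|M|^3)$. Step 1 costs $O(m|M|^2)$.

Now assume that $M$ contains the footprint, so that $G\subset V\subset I$. Every leading monomial of $V$ is divisible by a leading monomial of $G$. Hence the minimal ones are exactly those of $G$. Since $G$ is reduced, no other monomial of an element $g\in G$ is a leading monomial of $V$. Therefore $g$ belongs to the reduced echelon basis, and the algorithm returns $G$. ∎

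### 3.2. The footprint of a random run

We say that an addition *cancels* if some monomial of $f_i$ is absent from $f_i+cx^\alpha f_j$. If no addition cancels, the supports of the successive tuples are nested, and the footprint equals $\operatorname{supp}F$.

*Proof of Theorem 2.2(b).* Fix the earlier steps and $(i,j,\alpha)$. Each monomial of $f_i$ disappears for at most one value of $c$. So the addition cancels with probability at most $L\rho$, and with probability zero if $\rho=0$. Sum over the additions and apply (a). ∎

*Proof of Theorem 2.2(c).* Apply each triangular matrix by changing the rows from top to bottom. The multipliers are then the terms of its entries. The footprint is contained in the known set
$$M_0=(\Theta\cup\{1\})\cdot(\Theta\cup\{1\})\cdot\{1,x_1,\dots,x_{n-1},x_n,x_n^2,\dots,x_n^d\},$$
which has at most $(|\Theta|+1)^2(n+d)$ elements. With (a), this proves the first assertion.

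For the second, the run has at most $s=m^2\tau$ additions, and each polynomial has at most $L=(d+1)m^2\tau^2$ terms. An addition can cancel only if $x^\alpha$ is the quotient of a monomial of $f_i$ by a monomial of $f_j$. This has probability at most $L^2/|\Theta|$. If $|\Theta|\ge sL^2/\eta$, use $M=\operatorname{supp}F$. Otherwise use $M=M_0$, whose size is then polynomial in $m,d,\tau,1/\eta$. ∎

## 4. Non-density of the outputs of bounded cost

In this section $\operatorname{char}K=0$, and all constants depend only on $D$ and $\beta$.

### 4.1. Algebraic aspects: syzygies of low degree

**Definition 4.1.** Forms $q_1,\dots,q_m$ of a common degree $d$ in a graded algebra $B$ are *$k$-regular* if their first Koszul homology vanishes in degrees at most $k$. Explicitly, whenever $\sum_j a_jq_j=0$ with $a_j\in B_{e-d}$ and $e\le k$, there is an alternating matrix $(b_{ji})$ over $B_{e-2d}$ with $a_j=\sum_i b_{ji}q_i$.

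When the pieces of $B$ are finite-dimensional, this says that in finitely many three-term complexes the two ranks add up to at least the middle dimension. It is thus a Zariski open condition, invariant under field extension. For $B=R$ or $A_n$, an example over $\mathbb R$ therefore yields one over $\mathbb Q$, and hence over $K$.

Our goal is to find $k$-regular forms in $A_n$. As a preliminary we find them in $R$, by an expansion and closure argument of the kind used in proof complexity [BI99, AR01].

**Lemma 4.2.** *There is $\varepsilon_1>0$ such that, for $m\ge n$ and $k\le\varepsilon_1\kappa(n,m)$, some $m$ forms of degree $D$ are $k$-regular in $R$.*

*Proof.* We may assume $k\ge D$. Put $u=2D^2$ and $t_0=\lceil k/(D-\beta)\rceil$. Let each $q_j$ be a sum of $2D$ monomials, each a product of $D$ variables. Fill the $u$ slots of each form with independent uniformly random variables. For $J\subset\{1,\dots,m\}$, let $v(J)$ be the number of distinct variables in the forms indexed by $J$.

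*Step 1: some choice satisfies*
$$v(J)>(u-\beta)|J|\qquad\text{whenever }1\le|J|\le t_0.\tag{4.1}$$
For small $\varepsilon_1$ we have $ut_0\le n$. Fill the $ut$ slots of a set $J$ of size $t$ in order. Each slot repeats an earlier variable with conditional probability at most $ut/n$, and failure of (4.1) needs at least $\beta t$ repetitions. The probability that some set of size $t$ fails is thus at most
$$\binom mt2^{ut}\Big(\frac{ut}n\Big)^{\beta t}\le\Big(3\cdot2^uu^\beta\big(t/\kappa(n,m)\big)^{\beta-1}\Big)^t .$$
For small $\varepsilon_1$ this is at most $3^{-t}$ for all $t\le t_0$. Since $\sum_{t\ge1}3^{-t}<1$, we can fix a choice satisfying (4.1).

*Step 2: if $|J|\le t_0$, the forms indexed by $J$ are a regular sequence.* A variable occupying $a\ge2$ slots causes $a-1\ge a/2$ repetitions. By (4.1), fewer than $2\beta|J|$ slots share their variable with another slot of these forms. There are $2D|J|$ monomials, so some $q_j$ has a monomial $y_1\cdots y_D$ whose variables each occur only once.

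The quotient of $R$ by the other forms of $J$ is a polynomial ring $B[y_1,\dots,y_D]$. In it $q_j=y_1\cdots y_D+b$ with $b\in B$, which is a non-zero-divisor. We conclude by induction on $|J|$.

*Step 3: closures are small.* Call a set of variables *closed* if, whenever it contains the variables of one monomial of some $q_j$, it contains all variables of $q_j$. The closure of a set is obtained by choosing such indices $j$ one at a time, until none is left. Each choice adds at most $u-D$ variables.

Suppose that we start from at most $k$ variables and can choose $t_0$ indices. Then (4.1) gives
$$(u-\beta)t_0<k+(u-D)t_0,$$
contrary to the definition of $t_0$. So fewer than $t_0$ forms have all their variables in the closure.

*Step 4: the Koszul complex splits.* Its part of degree $e\le k$ has a basis of symbols $\mu\,\xi_E$, where $\mu$ is a monomial, $E\subset\{1,\dots,m\}$ and $\deg\mu+D|E|=e$. Label each symbol by the closure of the set of variables occurring in $\mu$ or in some $q_j$ with $j\in E$.

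The differential replaces an index $j$ by a monomial of $q_j$, and this does not change the label. Hence the complex is a direct sum over the labels. Replacing every index in this way shows that each label $Y$ is the closure of at most $k$ variables.

Let $J$ index the forms with all their variables in $Y$. The summand with label $Y$ is also a direct summand of the Koszul complex of $(q_j)_{j\in J}$. By Steps 2 and 3, its first homology vanishes. ∎

We transfer these forms to $A_n$ by means of linear forms. The next proof uses the commutation relation behind the strong Lefschetz property of $A_n$ [Sta80, Pro82], applied to many linear forms at once.

**Lemma 4.3.** *Let $n\ge1000$ and $r=\lfloor n/1000\rfloor$. Some $r$ linear forms are $r$-regular in $A_n$.*

*Proof.* We may work over $\mathbb R$. We first find an $n\times r$ matrix $\Gamma$ such that
$$\|\Gamma w\|^2>2\|\Gamma_Sw\|^2\qquad(0\ne w\in\mathbb R^r,\ |S|\le r),\tag{4.2}$$
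where $\Gamma_S$ consists of the rows indexed by $S$.

For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the singular value bounds
$$s_{\min}\ge\sqrt a-\sqrt b-t,\qquad s_{\max}\le\sqrt a+\sqrt b+t$$
fails with probability at most $\exp(-t^2/2)$ [DS01, Theorem II.13]. Take $t=\sqrt n/4$. Apply the first bound to a Gaussian $\Gamma$ and the second to its $r\times r$ submatrices. The total failure probability is at most
$$2\cdot3000^{n/1000}\exp(-n/32)<1 .$$
So some $\Gamma$ satisfies $\|\Gamma w\|\ge0.7\sqrt n\|w\|$ and $\|\Gamma_Sw\|\le0.32\sqrt n\|w\|$, which gives (4.2).

Put $\ell_a=\sum_i\Gamma_{ia}x_i$. Declare the squarefree monomials $x_S$ orthonormal, and denote the adjoints of multiplication operators by a star. The operators $x_i^*$ and $x_j$ commute for $i\ne j$. The commutator $[x_i^*,x_i]$ multiplies $x_S$ by $-1$ if $i\in S$ and by $1$ otherwise.

Let $\sum_a\ell_av_a=0$ be a relation of degree $e\le r$ that is orthogonal to all Koszul relations. It suffices to show that it is zero. Orthogonality means that $\ell_b^*v_a=\ell_a^*v_b$ for all $a,b$. Let $w_S\in\mathbb R^r$ list the coefficients of $x_S$ in $v_1,\dots,v_r$. Then
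$$\begin{aligned}0=\Big\|\sum_a\ell_av_a\Big\|^2&=\sum_{a,b}\langle\ell_b^*v_a,\ell_a^*v_b\rangle+\sum_{a,b}\langle[\ell_b^*,\ell_a]v_a,v_b\rangle\\&=\sum_{a,b}\|\ell_b^*v_a\|^2+\sum_{|S|=e-1}\big(\|\Gamma w_S\|^2-2\|\Gamma_Sw_S\|^2\big).\end{aligned}$$
By (4.2), every $w_S$ is zero. ∎

**Proposition 4.4.** *There is $\varepsilon_2>0$ such that, for $m\ge n$ and $k\le\varepsilon_2\kappa(n,m)$, the $k$-regular $m$-tuples of forms of degree $D$ in $A_n$ form a non-empty Zariski open set.*

*Proof.* We may assume $k\ge1$. If $\varepsilon_2$ is small, then $n\ge2000$, and $r=\lfloor n/1000\rfloor$ satisfies $k\le r$ and $k\le\varepsilon_1\kappa(r,m)$.

Let $P=K[y_1,\dots,y_r]$ act on $A_n$ through the forms $\ell_a$ of Lemma 4.3. Their first Koszul homology is $\operatorname{Tor}_1^P(A_n,K)$, and it vanishes in degrees at most $r$. Hence the minimal graded free cover of the $P$-module $A_n$ is an isomorphism in these degrees.

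Take $k$-regular forms $q_1,\dots,q_m\in P_D$ from Lemma 4.2. In degrees at most $k$, the Koszul complex of the forms $q_j(\ell_1,\dots,\ell_r)$ on $A_n$ is a direct sum of non-negative shifts of the Koszul complex of the $q_j$ on $P$. These forms are therefore $k$-regular. ∎

### 4.2. From syzygies to the number of monomials

Choose $\varepsilon$ in Theorem 2.3 so small that $2k\le n/4$ and $2k\le\varepsilon_2\kappa(n',m)$ for all $n/4\le n'\le n$. For a set $Y$ of variables, map $R$ onto $K[Y]$ and onto $A_Y$ by setting the other variables to zero. Define
$$\mathcal U=\{q\in(R_D)^m\mid \text{the image of $q$ in $A_Y$ is $2k$-regular whenever }|Y|\ge n/4\}.$$
By Proposition 4.4, this is a finite intersection of non-empty open sets. So it is non-empty and open.

Let $F\in(R_{\le D})^m$ have its degree-$D$ part $q$ in $\mathcal U$. Fix $Y$ with $|Y|\ge n/2$, and write $\bar f$ for the image of $f$ in $K[Y]$. Let $B^{(e)}\subset K[Y]$ be spanned by the monomials of width at most $e$, with $B^{(e)}=0$ for $e<0$. These spaces satisfy $B^{(a)}B^{(b)}\subset B^{(a+b)}$. Put
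$$J_e=\sum_j\bar f_j\,B^{(e-D)}\subset B^{(e)} .$$

**Lemma 4.5.** *For $e\le2k$ we have $J_{2k}\cap B^{(e)}=J_e$.*

*Proof.* The associated graded algebra $\operatorname{gr}B=\bigoplus_eB^{(e)}/B^{(e-1)}$ has the monomials as a basis. Two monomials multiply as usual if they have no common variable, and to zero otherwise. The class $\tilde q_j$ of $\bar f_j$ in degree $D$ is the squarefree part of $\bar q_j$.

Write each monomial uniquely as $\pi\sigma$, where every variable of $\pi$ has exponent at least two, and $\sigma$ is squarefree and prime to $\pi$. Let $Y_\pi$ be the set of variables of $Y$ not dividing $\pi$. Then
$$\operatorname{gr}B=\bigoplus_\pi\pi\,A_{Y_\pi}.$$
Multiplication by $\tilde q_j$ preserves each summand, and acts on it as the image of $q_j$ in $A_{Y_\pi}$. Only those $\pi$ of width at most $2k$ contribute in degrees at most $2k$, and for them $|Y_\pi|\ge n/4$. Hence the $\tilde q_j$ are $2k$-regular in $\operatorname{gr}B$.

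Now let $e\le2k$, and suppose that $p=\sum_ja_j\bar f_j$ lies in $B^{(e-1)}$, where $a_j\in B^{(e-D)}$. The classes of the $a_j$ form a relation of degree $e$ among the $\tilde q_j$. Lifting the corresponding alternating matrix, we obtain an alternating matrix $(b_{ji})$ over $B^{(e-2D)}$ with
$$a_j'=a_j-\sum_ib_{ji}\bar f_i\in B^{(e-D-1)} .$$
Then $p=\sum_ja_j'\bar f_j\in J_{e-1}$. Thus $J_e\cap B^{(e-1)}=J_{e-1}$, and the lemma follows by descending induction. ∎

*Proof of Theorem 2.3.* Suppose $|M|<2^k$. Let $Y$ consist of $x_n$ and a uniformly random set of $\lfloor(n-1)/2\rfloor$ other variables, so that $|Y|\ge n/2$. A monomial of width greater than $k$ involves at least $k$ variables other than $x_n$. It therefore lies in $K[Y]$ with probability at most $2^{-k}$. So we can fix $Y$ such that every monomial of $M\cap K[Y]$ has width at most $k$.

Consider the subspace
$$V'=\{v\in K^M\mid\bar v\in J_k\}.$$
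It contains the entries of $F$, because $k\ge D$. We check that it satisfies (2.2).

Let $v\in V'$ and $x^\alpha v\in K^M$. We may assume that the image of $x^\alpha v$ in $K[Y]$ is non-zero. Then $x^\alpha$ divides a monomial of $M\cap K[Y]$, so $x^\alpha\in B^{(k)}$. Lemma 4.5 gives
$$x^\alpha\bar v\in J_{2k}\cap B^{(k)}=J_k .$$
Hence $V_M(F)\subset V'$.

If $g\in V_M(F)\cap K[x_n]$, then $g=\bar g\in J_k\cap B^{(1)}=J_1$. Since $D\ge2$, we have $J_1=0$, and so $g=0$. ∎

### 4.3. Geometric aspects of $\mathcal F_{\le D}$

The following fact is a version with bounded degrees of the generic transformation theorem of [KPIZP25]. We include a proof.

**Proposition 4.6.** *Let $G$ be in shape position and satisfy (2.3), and let $m>n$. Then $\mathcal F_{\le D}$ contains a non-empty Zariski open subset of $W=(I_{\le D})^m$. Moreover, taking degree-$D$ parts maps $W$ onto $(R_D)^m$.*

*Proof.* By (2.3), each form of degree $D$ is the degree-$D$ part of an element of $I_{\le D}$. This proves the second assertion. It also shows that every polynomial is congruent modulo $\langle I_{\le D}\rangle$ to one of degree less than $D$. Hence $I_{\le D}$ generates $I$.

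Equality of ideals can be tested over $\bar K$. Let $Z$ be the finite zero set of $I$. The pairs $(z,F)$ with $z\notin Z$, $F\in W$ and $F(z)=0$ form a variety of dimension $n+\dim W-m<\dim W$. So a generic $F$ has no zero outside $Z$.

For $z\in Z$ with maximal ideal $\mathfrak m_z$, the space $I/\mathfrak m_zI$ has dimension at most $n$ and is spanned by $I_{\le D}$. A generic $F$ therefore spans it, and generates $I$ at $z$ by Nakayama's lemma. ∎

In particular, a random element of $W$ with coordinates from a large enough range generates $I$ and satisfies Theorem 2.3, with probability close to one. This supports sampling by dense random combinations, in the spirit of [KPIZP25], at the price of a small probability of a wrong label.

**Remark 4.7.** Let $G$ be in shape position and let $F$ be as in Theorem 2.3. If $V_M(F)$ contains the reduced Gröbner basis of $I$ for *any* order, then $|M|\ge2^k-(n+2)\delta$. The reason is that the conversion of [FGLM93] needs few monomials.

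To see this, let $O$ be the set of the $\delta$ standard monomials, and put
$$O^+=O\cup\bigcup_ix_iO,\qquad M'=M\cup O^+\cup\{x_n,\dots,x_n^\delta\}.$$
Write $b_\mu$ for $\mu$ minus its normal form. For $\mu\in O^+\setminus O$, either $b_\mu$ belongs to the reduced basis, or $\mu=x_j\mu'$ with $\mu'\in O^+\setminus O$. In the second case, $b_\mu-x_jb_{\mu'}$ is a linear combination of elements $b_\lambda$ with $\lambda\in O^+$ smaller than $\mu$. By induction along the order, all these $b_\mu$ lie in $V_{M'}(F)$. Multiplying by $x_n$ and reducing, we obtain $b_{x_n^e}\in V_{M'}(F)$ for all $e\le\delta$. Their span contains $g_n$, so $|M'|\ge2^k$.

## 5. Error-free generators and the permanent

We prove Theorem 2.5. An error-free generator must avoid a resultant hypersurface of exponential degree. This forces the pulled-back resultant to be a product of powers of polynomials with small circuits, so its logarithm is easy to expand. We use the following result.

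**Theorem 5.1** (Kaltofen [Kal89]). *Every factor of a non-zero complex polynomial of degree at most $T$, computed by a circuit of size at most $T$, has a circuit of size $T^{O(1)}$.*

Here $I_{\le2}$ is the space of polynomials of degree at most two without constant term. We write elements of $W=(I_{\le2})^{n+1}\cong\mathbb C^N$ as $F=(f_0,F')$, and we put
$$F_*'=(x_1^2-x_1,\dots,x_n^2-x_n).$$
Let $\Sigma^\circ\subset W$ be the set of systems with a non-zero solution, and let $\Sigma$ be its Zariski closure.

**Lemma 5.2.** *The set $\Sigma$ is an irreducible hypersurface. Its irreducible equation $P$ can be normalized so that*
$$P(f_0,F_*')=\prod_{0\ne z\in\{0,1\}^n}f_0(z).$$

*Proof.* The set $\Sigma^\circ$ is the image of a vector bundle over $\mathbb C^n\setminus\{0\}$. So it is irreducible and constructible, and $\Sigma$ is also its Euclidean closure.

The system $F_*'$ has $2^n$ simple zeros and none at infinity. By Bézout's theorem and the implicit function theorem, every $F'$ in a small ball $\mathcal N$ around $F_*'$ has exactly $2^n$ zeros. They depend holomorphically on $F'$, and one of them is the origin.

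Inside $I_{\le2}\times\mathcal N$, the set $\Sigma^\circ$ is therefore the zero set of $\prod_zf_0(z)$, where $z$ runs over the non-zero solutions of $F'$. This set is closed, so it agrees there with $\Sigma$. Hence $\Sigma$ is a hypersurface.

Evaluations at distinct non-zero points are non-proportional linear forms on $I_{\le2}$, so the product is a reduced equation. So is $P$. Their ratio is thus holomorphic and nowhere zero on $I_{\le2}\times\mathcal N$. For $F'=F_*'$ it is a rational function of $f_0$ without zeros or poles, hence a constant. ∎

For $F\notin\Sigma$ and $w\in I_{\le2}$, define $C_j(F;w)$ by
$$\log\frac{P(f_0+tw,F')}{P(f_0,F')}=\sum_{j\ge1}C_j(F;w)\,t^j .$$
It is a form of degree $j$ in $w$, whose coefficients depend continuously on $F$.

**Lemma 5.3.** *Under the hypothesis of Theorem 2.5, for every $F\notin\Sigma$ the form $C_j(F;\cdot)$ is a limit of forms with circuits of size $(Tj)^{O(1)}$.*

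*Proof.* By Proposition 4.6, $\phi$ dominates $W$. So $T\ge N$, and the differential of $\phi$ has rank $N$ at some point. After fixing all but $N$ suitable parameters, we may assume that there are exactly $N$ and that
$$H=h\cdot\det(h\,\partial_b\Phi_a-\Phi_a\,\partial_bh)_{a,b}$$
is non-zero. Its degree and circuit size are $T^{O(1)}$.

On $U=\{H\ne0\}$ the map $\phi$ is étale, so $\phi(U)$ is a non-empty Zariski open set. It misses $\Sigma^\circ$ because the generator is error-free. Being open, it also misses $\Sigma$. Thus $P\circ\phi$ is a unit of $\mathbb C[\theta][1/H]$, and
$$P\circ\phi=c\prod_iH_i^{a_i}\qquad(c\ne0,\ a_i\in\mathbb Z),$$
where the $H_i$ are the irreducible factors of $H$. There are at most $\deg H$ of them, and each has a circuit of size $T^{O(1)}$ by Theorem 5.1.

First let $F=\phi(\theta_0)$ with $\theta_0\in U$. There is a unique vector of power series $\theta(t)$ with $\theta(0)=\theta_0$ and $\phi(\theta(t))=(f_0+tw,F')$. Starting from $\theta_0$, each iteration
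$$\theta\leftarrow\theta-(d\phi_{\theta_0})^{-1}\big(\phi(\theta)-(f_0+tw,F')\big)$$
gains one order in $t$. We perform $j$ iterations modulo $t^{j+1}$. Then $C_j(F;w)$ is the coefficient of $t^j$ in
$$\sum_ia_i\log\big(H_i(\theta(t))/H_i(\theta_0)\big).$$
These operations on truncated series divide only by non-zero constants. The possibly large integers $a_i$ also enter only as constants. We obtain a circuit of size $(Tj)^{O(1)}$ in the coefficients of $w$.

Since $\phi(U)$ is dense in $W$ for the Euclidean topology, the general case follows by continuity. ∎

*Proof of Theorem 2.5.* Put $\sigma=x_1+\dots+x_n$ and $F_*=(\sigma,F_*')$. By Lemma 5.2, $F_*\notin\Sigma$ and
$$C_j(F_*;w)=\frac{(-1)^{j-1}}j\sum_{0\ne z\in\{0,1\}^n}\Big(\frac{w(z)}{\sigma(z)}\Big)^j .$$
For a $\nu\times\nu$ matrix $X$ of variables, let $b=\sum_{i,i'}X_{ii'}x_ix_{\nu+i'}$. Substitute $w=b+\lambda\sigma^2$, and take $j=n+a$ with $0\le a\le n$. Up to a non-zero constant, the coefficient of $\lambda^{j-\nu}$ is
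$$S_a(X)=\sum_{0\ne z\in\{0,1\}^n}b(z)^\nu\,\sigma(z)^a .$$
By Lemma 5.3 and interpolation in $\lambda$, each $S_a$ is a limit of polynomials with circuits of size $T^{O(1)}$.

On $\{0,\dots,n\}$, the function $y\mapsto(-1)^y$ agrees with a polynomial of degree at most $n$. Since $b(0)=0$, a linear combination of $S_0,\dots,S_n$ equals
$$\sum_{z\in\{0,1\}^n}(-1)^{\sigma(z)}b(z)^\nu .$$
This alternating sum annihilates every monomial in the $x_i$ that misses a variable. As $b^\nu$ has degree $n$ and $n$ is even, only the coefficient of $x_1\cdots x_n$ remains. That coefficient is $\nu!\operatorname{per}(X)$. ∎

**Remark 5.4.** It matters that the parameters are free. Let $p>n$ be prime, and consider the systems $F_*+pE$, where $E\in W$ has integer coefficients. They are Zariski dense. Modulo $p$, their only projective zero is the simple zero at the origin, so the same holds over $\mathbb Q$ and they all generate $I$. An arithmetic generator can thus be dense and error-free, although all its samples coincide modulo $p$.
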